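# A Short Proof of Equilibrium Selection by Gap-Based Learning in Uniform-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform-price auctions have many equilibria with positive revenue, yet simulated learning bidders often drive the price to zero. Galgana, Golrezaei, and Teng explain this by proving that forgiving gap-based algorithms cannot converge to a positive-revenue pure Nash equilibrium. We give a short, self-contained proof of their theorem, based on two changes. First, we follow the best-scoring action outside the candidate support, which may change from round to round. This gives one inequality that also implies their two general non-convergence theorems. Second, we let a bidder set all of its losing bids to zero, with no analysis of who sets the equilibrium price. The proof needs neither the large-gap pruning axiom nor the assumption that every bidder can secure a unit. With both restored, the conclusion extends to every limit supported on pure equilibria.

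**Key words:** gap-based learning; learning in games; equilibrium selection; uniform-price auctions; demand reduction

## 1. Introduction

Emissions permits and other homogeneous goods are often sold in repeated uniform-price auctions (UPAs). When the highest rejected bid sets the price, the seller's revenue rests on bids that win nothing. Static equilibrium analysis allows bidders to keep submitting such bids. In simulations, learning algorithms tend to withdraw them [6, 7].

Galgana, Golrezaei, and Teng [7] explain this behavior through gap-based algorithms (GBAs), which play an action with a probability governed by how far it trails the cumulative leader. Their main theorem [7, Theorem 5] assumes that valuations are generic and that each bidder can secure a unit. It states that forgiving GBA dynamics, a class that includes Hedge, cannot converge to a pure Nash equilibrium (PNE) with positive revenue.

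Their proof, the only one we know, constructs a particular unused best response and shows that this action keeps being played. The construction requires a structural analysis of the equilibrium. Showing that the action is played requires control of which other actions are near the lead. To exclude a limit, however, it is enough that *some* action outside its support keeps being played. This suggests the following question:

*Can positive-revenue equilibria be excluded without identifying the action that the bidders deviate to?*

### 1.1. Contributions

**Contribution 1: One inequality for small-gap exploration.** Lemma 1 bounds from below the probability that a player leaves a given set of actions. It holds in every late round, whether or not the dynamics converge. The stay-frequency and forgiving theorems [7, Theorems 3 and 4] each follow from it in a few lines, and neither is needed to prove the other (Theorems 1 and 2).

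**Contribution 2: The auction theorem under fewer hypotheses.** Theorem 3 proves [7, Theorem 5] for the same auctions, algorithms, and notion of convergence, without assuming that bidders can secure a unit. The complete proof consists of Lemma 1, Theorem 2, and a count of bids in Section 4.2. It invokes no outside result.

**Contribution 3: Lotteries over equilibria.** Under the full hypotheses of [7, Theorem 5], Proposition 1 shows that every limit supported on PNEs has zero revenue. This extension is not used in the main proof.

### 1.2. Related work

Section 1.2.1 compares our argument with the original one. Sections 1.2.2 and 1.2.3 describe its antecedents in learning theory and auction theory.

**1.2.1. Gap-based learning.** The model, the definitions, and the original forms of Theorems 1–3 are due to [7]. Table 1 lists the parts of their proof that we remove. We keep three of their computations and prove them again here. These are the score bound (1), the summation (2), and the count of $M$ bids ahead of a losing bid. The pay-as-bid welfare bounds of [7] are a separate result that we do not address.

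| Task | Proof in [7] | This work |
|---|---|---|
| Keep probability outside the support | Find a likely supported action in all but $o(t)$ rounds, bound its gap by inverting large-gap pruning, and transfer the bound (Appendix C.1, Claims 1 and 2) | Take the best-scoring action outside the support |
| Treat forgiving dynamics | Pass through the stay-frequency theorem and its subsequence of time windows | Apply Lemma 1 directly |
| Choose a deviation | Show that every bidder wins, that two bidders set the price, and that a one-tick reduction is an exact tie (Appendix E.3, Steps 1–3) | Set one bidder's losing bids to zero |

**Table 1** The steps in which the two proofs differ.

**1.2.2. Equilibrium refinements and stability.** Actions that trail by a linear amount are rarely played by mean-based algorithms [3], a fact applied to single-item auctions in [5, 9]. Under regularized learning, only strict equilibria are asymptotically stable [8, 10]. For replicator dynamics, it is classical that a weakly dominated strategy can survive when the opponent strategies that punish it die out [11, Chapter 3]. Theorem 2 reflects the same principle. The first step in the proof of Proposition 1 yields a property resembling the equalizing payoffs found in [4] for exponential weights with realized feedback.

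**1.2.3. Multi-unit auctions.** Lowering losing bids to reduce the price of winning ones is the familiar practice of demand reduction [1]. Brânzei et al. [2] show that, with more bidders than units and positive marginal values, every bid profile that is stable against coalitions has price zero. That result is static and allows coordinated deviations, whereas the bidders here learn independently.

## 2. Preliminaries

**Notation.** For nonnegative sequences, $x_t\lesssim y_t$ means that $x_t\le Cy_t$ for all large $t$, with $C$ independent of $t$. We write $x_t\asymp y_t$ if this holds in both directions, and $x_t\gg y_t$ if $x_t/y_t\to\infty$. A pure profile is identified with the point mass on it.

**Static game setting.** Each of $N$ players has a finite action set $\mathcal A^n$ and a payoff function $u^n$, extended to distributions by expectation. For a possibly correlated distribution $\mathbf p$ over profiles, $\mathbf p^n$ and $\mathbf p^{-n}$ are the marginals of player $n$ and of its opponents. The *static gap* of $a\in\mathcal A^n$ is
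$$\delta^n(a;\mathbf p)\doteq\max_{b\in\mathcal A^n}u^n(b,\mathbf p^{-n})-u^n(a,\mathbf p^{-n}).$$
Best responses are the actions with zero static gap. A PNE is a profile in which every player uses a best response.

**Repeated game setting.** In rounds $t=0,1,\dots$, the players randomize independently with mixed strategies $\mathbf p_t^n$, whose product is $\mathbf p_t$. Given arbitrary initial values $U_0^n(a)$, the *score* and *dynamic gap* of an action are
$$U_t^n(a)\doteq U_0^n(a)+\sum_{\tau<t}u^n(a,\mathbf p_\tau^{-n}),\qquad \Delta_t^n(a)\doteq\max_{b\in\mathcal A^n}U_t^n(b)-U_t^n(a).$$
A set $E$ of opponent profiles has cumulative frequency $P_t^{-n}(E)\doteq\sum_{\tau<t}p_\tau^{-n}(E)$. The dynamics *converge* to $\mathbf p$ if $\bar{\mathbf p}_t\doteq\frac1t\sum_{\tau<t}\mathbf p_\tau\to\mathbf p$.

Throughout, $L>0$ bounds the difference between any two payoffs, and between any two initial scores, of the same player.

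### 2.1. Gap-Based Algorithms

**DEFINITION 1 (GBA [7]).** Player $n$ runs a GBA if there are nonincreasing functions $\gamma_t^n:\mathbb R_+\to[0,1]$ and an exponent $\alpha_n\in(0,1)$ such that $p_t^n(a)\asymp\gamma_t^n(\Delta_t^n(a))$ for every action $a$, and every nonnegative sequence $(x_t)$ satisfies
$$x_t\gg t^{\alpha_n}\ \Rightarrow\ \gamma_t^n(x_t)\to0,\tag{Pruning}$$
$$x_t\lesssim t^{\alpha_n}\ \Rightarrow\ \gamma_t^n(x_t)\asymp1.\tag{Exploration}$$

In *GBA dynamics*, every player runs a GBA. Since action sets are finite, the constants comparing $p_t^n(a)$ with $\gamma_t^n(\Delta_t^n(a))$ can be chosen uniformly in $a$. The comparison therefore also applies to an action that varies with $t$.

## 3. Small Gap Exploration: The Best Outsider

A set of actions can gain on another action only when the opponents play a profile of the following kind.

**DEFINITION 2 (STAY PROFILES [7]).** For $a\in\mathcal A^n$ and a nonempty set $S\subseteq\mathcal A^n$, let
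$$\mathrm{STAY}(a;S)\doteq\{\mathbf a^{-n}:u^n(b,\mathbf a^{-n})>u^n(a,\mathbf a^{-n})\text{ for some }b\in S\}.$$

An action $b\in S$ gains at most $L$ on $a$ at a stay profile and gains nothing elsewhere. Summing over rounds gives
$$U_t^n(b)-U_t^n(a)\le G_t\doteq L+L\,P_t^{-n}(\mathrm{STAY}(a;S))\qquad\text{for all }b\in S.\tag{1}$$

This does not bound the gap of $a$, because the leader may lie outside $S$. It does bound the gap of the best action outside $S$, which is all we need.

**LEMMA 1 (Best outsider).** *If player $n$ runs a GBA and $a\notin S$, then*
$$1-p_t^n(S)\gtrsim\gamma_t^n(G_t).$$

*Proof.* Let $a_t$ maximize $U_t^n$ over $\mathcal A^n\setminus S$. No action outside $S$ is ahead of $a_t$. Since $U_t^n(a_t)\ge U_t^n(a)$, Equation (1) shows that no action in $S$ is ahead of $a_t$ by more than $G_t$. Hence $\Delta_t^n(a_t)\le G_t$, and $1-p_t^n(S)\ge p_t^n(a_t)\gtrsim\gamma_t^n(G_t)$. $\square$

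The first consequence is [7, Theorem 3]. That theorem is stated for *substitutes*, meaning best responses outside the limiting support. Here and in Theorem 2, the action need only be outside the support. A reader interested only in the auction theorem may skip to Section 3.1.

**THEOREM 1 (Necessary stay frequency).** *Suppose GBA dynamics converge to $\mathbf p$, and let $a\notin S\doteq\mathrm{Supp}(\mathbf p^n)$. Then $P_t^{-n}(\mathrm{STAY}(a;S))\gg t^{\alpha_n}$.*

*Proof.* Otherwise there is a constant $K$ with $G_T\le KT^{\alpha_n}$ for infinitely many $T$. For such $T$, monotonicity of $G_t$ gives $G_t\le2Kt^{\alpha_n}$ whenever $T/2\le t<T$. By (Exploration), $\gamma_t^n(2Kt^{\alpha_n})\gtrsim1$. Lemma 1 therefore gives $\eta>0$, independent of $T$, such that $1-p_t^n(S)\ge\eta$ in these $\lfloor T/2\rfloor$ rounds once $T$ is large. This contradicts $\bar p_T^n(S)\to1$. $\square$

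### 3.1. Forgiving Dynamics

The next condition limits how often opponents play actions that trail by a linear amount.

**DEFINITION 3 (FORGIVING [7]).** GBA dynamics are *$n$-forgiving* if $\sum_{\tau<t}\gamma_\tau^i(\kappa\tau)\lesssim t^{\alpha_n}$ for all $i\ne n$ and $\kappa>0$. They are *forgiving* if this holds for all $n$.

Let $D^{-n}(\mathbf p)$ be the set of opponent profiles $\mathbf a^{-n}$ such that $\delta^i(a^i;\mathbf p)>0$ for some $i\ne n$. We now obtain [7, Theorem 4].

**THEOREM 2 (Non-convergence of forgiving dynamics).** *Let $\mathbf p$ be a distribution, and let $a\notin S\doteq\mathrm{Supp}(\mathbf p^n)$. If $\mathrm{STAY}(a;S)\subseteq D^{-n}(\mathbf p)$, then $n$-forgiving GBA dynamics do not converge to $\mathbf p$.*

*Proof.* Suppose they do. Since $U_t^i(b)=U_0^i(b)+t\,u^i(b,\bar{\mathbf p}_t^{-i})$, we have $\Delta_t^i(b)/t\to\delta^i(b;\mathbf p)$. So there is $\kappa>0$ such that every action with positive static gap eventually has dynamic gap at least $\kappa t$. A union bound and forgiveness give
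$$P_t^{-n}(D^{-n}(\mathbf p))\le\sum_{i\ne n}\ \sum_{b:\,\delta^i(b;\mathbf p)>0}\ \sum_{\tau<t}p_\tau^i(b)\lesssim1+\sum_{i\ne n}\sum_{\tau<t}\gamma_\tau^i(\kappa\tau)\lesssim t^{\alpha_n}.\tag{2}$$
Thus $G_t\lesssim t^{\alpha_n}$. Lemma 1 and (Exploration) give $1-p_t^n(S)\gtrsim1$, contradicting $\bar p_t^n(S)\to1$. $\square$

## 4. Multi-Unit Auction Application

Section 4.1 defines the auction, and Section 4.2 proves the main theorem.

### 4.1. Auction format

There are $M$ identical units and $N\ge2$ bidders. Bidder $n$ has marginal values $v_1^n\ge\dots\ge v_M^n>0$. It submits a nonincreasing vector $\mathbf b^n\in\mathbb Z_{\ge0}^M$ with no overbidding, meaning $b_m^n<v_m^n$ for all $m$.

The $NM$ unit bids are ranked by amount, with ties going to the lower bidder index and then to the lower unit index. The top $M$ bids win, and the price $\pi$ is the amount of the next bid. A bidder $n$ that wins $k$ units has payoff $\sum_{m\le k}v_m^n-k\pi$. Revenue is $M\pi$.

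As in [7], valuations are *generic* if, against any fixed opponent bids, two bid vectors that win different numbers of units give different payoffs.

### 4.2. UPA

**THEOREM 3 (No convergence to a positive-revenue PNE).** *In a UPA with integer bids, no overbidding, and generic valuations, no PNE with positive revenue is a limit of forgiving GBA dynamics.*

*Proof.* Let $\mathbf b$ be a PNE with positive revenue in which bidder $i$ wins $m_i$ units, so that $\sum_im_i=M$. Some bidder $n$ has a positive losing bid. Let $\ell$ be its highest-ranked losing unit bid, and define its *truncation*
$$\mathbf c^n\doteq(b_1^n,\dots,b_{m_n}^n,0,\dots,0).$$
This vector is feasible and differs from $\mathbf b^n$. By Theorem 2, it suffices to prove
$$\mathrm{STAY}(\mathbf c^n;\{\mathbf b^n\})\subseteq D^{-n}(\mathbf b).\tag{3}$$
Fix $\mathbf a^{-n}\notin D^{-n}(\mathbf b)$, so that each $\mathbf a^i$ with $i\ne n$ is a best response to $\mathbf b^{-i}$.

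We claim that the first $m_i$ entries of each $\mathbf a^i$ outrank $\ell$. Otherwise, at the profile $(\mathbf a^i,\mathbf b^{-i})$, the $m_i$-th entry of $\mathbf a^i$ is behind $M$ bids. These are $\ell$, the $M-m_i$ bids of other bidders that win at $\mathbf b$, and the $m_i-1$ earlier entries of $\mathbf a^i$. The best responses $\mathbf a^i$ and $\mathbf b^i$ then win different numbers of units, contradicting genericity.

At the profile $(\mathbf b^n,\mathbf a^{-n})$, at least $m_n+\sum_{i\ne n}m_i=M$ bids therefore outrank $\ell$. So replacing $\mathbf b^n$ by $\mathbf c^n$ lowers only losing bids. The winners are unchanged and the price does not rise, so $\mathbf a^{-n}$ is not a stay profile. This proves (3). $\square$

## 5. Extensions and Additional Considerations

**Hypotheses used.** A bidder is *non-spectating* if its highest feasible bid vector wins a unit against all opponent bids. Theorem 5 of [7] assumes this of every bidder, so it is a special case of Theorem 3. Our proof does not use (Pruning) either, and it needs $n$-forgiveness for only one bidder $n$ with a positive losing bid.

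**Lotteries over equilibria.** Theorem 3 concerns convergence to a single profile. Bidders might instead mix among equivalent bids, or move between equilibria, while still playing a PNE in almost every round, as in the convergence notion of [5]. The non-spectating assumption excludes positive revenue in such limits too.

**PROPOSITION 1 (Limits supported on PNEs have zero revenue).** *In the setting of Theorem 3, suppose also that every bidder is non-spectating. If forgiving GBA dynamics converge to a possibly correlated distribution $\mathbf p$ supported on PNEs, then every profile in $\mathrm{Supp}(\mathbf p)$ has zero revenue.*

*Proof overview.* Any best response to the limit is a best response to each supported profile. Equation (3) then keeps every bidder's truncation in play, so some supported profile has price zero. Best responses to that profile contain at most $M$ positive bids in total. Appendix A gives the full proof.

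## 6. Conclusion

Setting losing bids to zero costs a bidder nothing while its opponents best respond to the equilibrium. If play were converging to that equilibrium, forgiving opponents would do otherwise too rarely for the equilibrium bid to pull away from its closest rival. Exploration would then keep that rival in play, whichever bid it happens to be. This is the whole proof of the selection theorem of [7]. It does not settle the revenue of limits that put weight on profiles other than PNEs.

## References

[1] Ausubel LM, Cramton P, Pycia M, Rostek M, Weretka M (2014) Demand reduction and inefficiency in multi-unit auctions. *Review of Economic Studies* 81(4):1366–1400.

[2] Brânzei S, Derakhshan M, Golrezaei N, Han Y (2023) Learning and collusion in multi-unit auctions. *Advances in Neural Information Processing Systems* 36. arXiv:2305.17402.

[3] Braverman M, Mao J, Schneider J, Weinberg SM (2018) Selling to a no-regret buyer. *ACM Conference on Economics and Computation*. arXiv:1711.09176.

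[4] d'Andrea M, Gensbittel F, Renault J (2024) Games played by exponential weights algorithms. arXiv:2407.06676.

[5] Deng X, Hu X, Lin T, Zheng W (2022) Nash convergence of mean-based learning algorithms in first price auctions. *Proceedings of the ACM Web Conference 2022*. arXiv:2110.03906.

[6] Galgana R, Golrezaei N (2025) Learning in repeated multiunit pay-as-bid auctions. *Manufacturing & Service Operations Management* 27(1):200–229.

[7] Galgana R, Golrezaei N, Teng Y (2026) Gap-based learning in multi-unit markets. Manuscript.

[8] Giannou A, Vlatakis-Gkaragkounis EV, Mertikopoulos P (2021) Survival of the strictest: Stable and unstable equilibria under regularized learning with partial information. *Conference on Learning Theory*. arXiv:2101.04667.

[9] Kolumbus Y, Nisan N (2022) Auctions between regret-minimizing agents. *Proceedings of the ACM Web Conference 2022*, 100–111.

[10] Vlatakis-Gkaragkounis EV, Flokas L, Lianeas T, Mertikopoulos P, Piliouras G (2020) No-regret learning and mixed Nash equilibria: They do not mix. *Advances in Neural Information Processing Systems* 33. arXiv:2010.09514.

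[11] Weibull JW (1995) *Evolutionary Game Theory* (MIT Press).

## Appendix. Proofs and Additional Details

### A. Proof of Proposition 1

*Proof.* Let $\mathbf b_t^i$ maximize $U_t^i$, and let $\mathbf b_t$ be the profile of these leaders. Leaders have zero dynamic gap, so $p_t^i(\mathbf b_t^i)\gtrsim1$.

**Step 1: a best response to the limit is a best response to every supported profile.** Fix a bidder $i$, and let $w(\mathbf a^{-i})\doteq\max_{\mathbf a^i}u^i(\mathbf a^i,\mathbf a^{-i})$. Let $q_t$ be the probability that $\mathbf b_t^i$ is not a best response to $\mathbf a^{-i}\sim\mathbf p_t^{-i}$. By independence, the profile in round $t$ fails to be a PNE with probability at least $p_t^i(\mathbf b_t^i)\,q_t$. Since $\mathbf p$ is supported on PNEs, it follows that $\sum_{\tau<t}q_\tau=o(t)$. Moreover,
$$\max U_{t+1}^i-\max U_t^i\ \ge\ u^i(\mathbf b_t^i,\mathbf p_t^{-i})\ \ge\ \mathbb E_{\mathbf p_t}[w]-Lq_t.$$
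Averaging over rounds and taking the limit gives $\max_{\mathbf a^i}u^i(\mathbf a^i,\mathbf p^{-i})\ge\mathbb E_{\mathbf p}[w]$. Every action satisfies $u^i(\mathbf a^i,\cdot)\le w$ pointwise, so a best response to $\mathbf p^{-i}$ must attain $w$ at every supported profile. In particular,
$$D^{-n}(\mathbf b)\subseteq D^{-n}(\mathbf p)\qquad\text{for all }n\text{ and }\mathbf b\in\mathrm{Supp}(\mathbf p).\tag{4}$$

**Step 2: some supported profile has zero revenue.** For a supported profile $\mathbf b$, let $\mathbf c(\mathbf b)$ be the profile of all bidders' truncations. It has at most $M$ positive bids, so its revenue is zero. Equation (3) holds for every bidder $n$: we proved it when $n$ has a positive losing bid, and otherwise the stay set is empty. The derivation of (2) used only convergence and forgiveness. Equations (1)–(4) thus give a constant $K$ such that
$$U_t^n(\mathbf b^n)-U_t^n(\mathbf c^n(\mathbf b))\le Kt^{\alpha_n}$$
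for all $n$, all supported $\mathbf b$, and all large $t$.

Let $\mathbf z_t\doteq\mathbf c(\mathbf b_t)$ if $\mathbf b_t$ is supported, and $\mathbf z_t\doteq\mathbf b_t$ otherwise. In both cases $\Delta_t^n(\mathbf z_t^n)\le Kt^{\alpha_n}$ for every $n$ and all large $t$. By (Exploration) and independence, $p_t(\mathbf z_t)\gtrsim1$. Every $\mathbf z_t$ lies in the fixed set $Z$ of profiles that are unsupported or have zero revenue. Hence $p(Z)>0$, so some supported profile $\mathbf z$ has zero revenue.

**Step 3: every supported profile has zero revenue.** Let bidder $i$ win $m_i$ units at the PNE $\mathbf z$. A non-spectating bidder can secure a unit, and with no overbidding this gives a positive payoff. Hence $m_i>0$.

Take any $\mathbf a^i\in\mathrm{Supp}(\mathbf p^i)$. As observed in [7, Theorem 1], it is a best response to $\mathbf p^{-i}$, since otherwise its dynamic gap would grow linearly and (Pruning) would give $p_t^i(\mathbf a^i)\to0$. By Step 1, it is a best response to $\mathbf z^{-i}$, as is $\mathbf z^i$. By genericity, both win $m_i$ units against $\mathbf z^{-i}$. Their payoffs are equal and $m_i>0$, so both pay price zero. Therefore $\mathbf a^i$ has at most $m_i$ positive entries.

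Every supported profile thus has at most $\sum_im_i=M$ positive bids, and its revenue is zero. $\square$
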